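# Contextual Kernel Bandit Optimization Below the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the price of context when optimizing a payoff function of bounded RKHS norm? Is it measured by the maximum information gain $\gamma_T$ of the context-action space? Krause and Ong bounded the contextual regret by $\tilde O(\gamma_T\sqrt T)$, and later work reached $\tilde O(\sqrt{T\gamma_T})$, which is optimal without contexts. We show that with contexts it is not. We introduce the *diluted information gain* $\Gamma_T\le\gamma_T$, in which the noise variance is multiplied by the number of distinct contexts observed. For every kernel and every context sequence fixed in advance, our algorithm has regret $\tilde O(\sqrt{T\Gamma_T})$, with logarithmic dependence on the number of actions. We prove a lower bound, matching up to logarithms, for every kernel that offers a zero-payoff action in each context and for all nondegenerate product kernels. For Matérn kernels we determine the minimax exponent, even against adaptively chosen contexts. It is strictly smaller than that of $\sqrt{T\gamma_T}$.

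## 1 Introduction

Suppose we must tune a controller under changing conditions, or choose a document for each arriving user. In every round we see a context, pick an action and observe a noisy payoff, and we want to do nearly as well as the best action for each context. Krause and Ong [1] modeled the payoff with a kernel on context-action pairs and proposed CGP-UCB, an extension of GP-UCB [2]. When the payoff has bounded norm in the reproducing kernel Hilbert space (RKHS), their main theorem gives regret $\tilde O(\gamma_T\sqrt T)$. Valko et al. [3] improved this to $\tilde O(\sqrt{T\gamma_T})$, and Ma and Scarlett [4] recently gave a general lower bound of this order for the context-free problem.

The quantity $\gamma_T$ treats contexts and actions alike, but they play different roles. One well-hidden peak makes a large action set hard to search. To make $N$ unrelated contexts hard, the payoff needs a peak in each of them, so its squared norm must be split $N$ ways. This has the same effect as multiplying the noise variance by $N$. We show that this correction to the information gain determines the minimax regret. Specifically, we

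- give an algorithm whose regret is governed, for every kernel, by the diluted information gain $\Gamma_T$ (Theorem 1);
- prove a matching lower bound, kernel by kernel (Theorem 2);
- bound $\Gamma_T$ for finite action sets and product kernels (Theorems 3 and 4);
- find the minimax exponent for Matérn kernels, allowing adaptive contexts (Theorem 5).

## 2 Modeling Contextual Bandits with Kernels

In round $t\le T$ the learner sees $z_t\in Z$, picks $s_t\in S$ and observes $y_t=f(s_t,z_t)+\epsilon_t$. Its contextual regret is
$$R_T=\sum_{t\le T}\Big(\sup_{s\in S}f(s,z_t)-f(s_t,z_t)\Big).$$
A kernel $k$ on $X=S\times Z$ with $k(x,x)\le1$ is known. We adopt the third assumption of [1, Theorem 1]: $\|f\|_k\le B$, $|\epsilon_t|\le\sigma$, and $\epsilon_t$ has mean zero given the past and $(s_t,z_t)$. The horizon is known; doubling removes this requirement.

Contexts are *oblivious* if they form an arbitrary sequence fixed before play. This sequence is unknown to the learner and may depend on $f$. They are *adaptive* if $z_t$ may also depend on earlier rounds.

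**Notation.** Let $\mathcal H$ be the RKHS and $\phi(x)=k(x,\cdot)$, and write $\|a\|_Q^2=\langle a,Qa\rangle$. The letters $C,c$ denote positive constants, universal unless stated otherwise. On positive semidefinite operators of finite rank, $\log\det(I+\cdot)$ is monotone, concave, subadditive and at most the trace. We use these facts freely.

**Nets.** Let $K$ be the least integer such that each context $z$ has a set $S_z$ of at most $K$ actions whose features come within distance $1/T$ of every $\phi(s,z)$. Then $K\le|S|$. If $S\subset\mathbb R^{d_S}$ is bounded and $k$ is Hölder continuous, $\log K=O(d_S\log T)$.

**Information gain.** For a multiset $A$ of points of $X$, let $\mathbf K_A$ be its Gram matrix and $N(A)$ its number of distinct contexts. Define
$$\gamma_T=\sup_{|A|\le T}\tfrac12\log\det(I+\mathbf K_A),\qquad \Gamma_T=\sup_{1\le|A|\le T}\tfrac12\log\det\Big(I+\frac{\mathbf K_A}{N(A)}\Big).\tag{1}$$
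Inserting the factor $\sigma^{-2}$ used in [1] changes either quantity by at most a factor depending on $\sigma$. Clearly $\Gamma_T\le\gamma_T$, with equality if there is only one context. We also set $g(0)=0$ and
$$g(N)=\sup\{\log\det(I+\mathbf K_A/N):|A|\le T,\ N(A)\le N\},$$
so that $2\Gamma_T=\max_{1\le N\le T}g(N)$.

## 3 The Multiscale Elimination Algorithm

Following a device of [7], we first replace $y_t$ by a random sign with mean $y_t/(B+\sigma)$, and $f$ by $f/(B+\sigma)$. From now on $\|f\|_k\le1$, and $y_t\in\{-1,1\}$ has conditional mean $f(s_t,z_t)$. The mean determines the conditional law, so the original noise process plays no further role.

### 3.1 A cascade of estimators

An *estimator with rate $q$* receives a sequence of inputs $(z,S')$, where $S'$ is a finite nonempty set of actions. For each input it returns estimates $\hat f(s)$ for $s\in S'$, a distribution $\pi$ on $S'$, and a probability $p\in[q,1]$.

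Given a parameter $\mathcal E$, let $L=\max\{0,\lceil\frac12\log_2(T/\mathcal E)\rceil\}$. We keep separate copies $l=0,\dots,L$ of an estimator, with rates $q_l=2^{l-L}$. In round $t$, start from $S^0=S_{z_t}$, and for $l=0,1,\dots$ do the following.

1. Give $(z_t,S^l)$ to copy $l$, obtaining $(\hat f,\pi,p)$.
2. With probability $p$, play $s_t\sim\pi$, report $y_t$ to this copy only, and end the round.
3. Otherwise continue with $S^{l+1}=\{s\in S^l:\hat f(s)\ge\max_{S^l}\hat f-2\cdot2^{-l}\}$.

Since $q_L=1$, some copy plays. Write $\mathrm{err}_t=\max_{s\in S'}|\hat f(s)-f(s,z_t)|$. All we need from an estimator is that, summing over its inputs,
$$\sum_tp_t\le qT+C\mathcal E,\qquad\sum_t\mathrm{err}_t^2\le C\mathcal E/q.\tag{2}$$
No confidence band is required. A band must allow for the whole norm of $f$ being spent on the current context, whereas (2) lets us charge that norm only once.

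### 3.2 Estimating payoffs scale by scale

The estimator rests on the following decomposition. Once some shared directions are discounted, the actions of every context lie close to a small subspace.

**Lemma 3.1** *Let $1\le N\le T$, $D\ge2\Gamma_T$ and $D>0$. There is an operator $W_N\succeq I$, with $W_N-I$ of finite rank and $\log\det W_N\le g(N)$, and a decomposition $\phi=u_N+e_N$ such that for every $z$,*
$$\dim\operatorname{span}\{u_N(s,z):s\in S\}\le\frac{2D}N,\qquad\sup_s\|e_N(s,z)\|^2_{W_N^{-1}}\le\frac{16ND}T.$$
*Moreover $W_1=I$, and $u_1(\cdot,z)$ is the orthogonal projection of $\phi(\cdot,z)$ onto a subspace.*

Take $D=1+2\Gamma_T$ and assume $4D\le T$, since our bound is otherwise trivial. Let $J$ be the least integer with $2^J>2D$, and put
$$N_j=2^{J-j},\quad M=3J+2,\quad\iota=\log(4KT^3/\delta),\quad\lambda_j=M\iota N_j,\quad\mathcal E=M^4\iota D.$$
For each $0\le j<J$, the estimator stores an operator $G_j$, initially $\lambda_jI$, and a vector $Y_j$, initially $0$.

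On input $(z,S')$, let $U_j$ be the span of the functions $s\mapsto\langle u_{N_i}(s,z),h\rangle$ on $S'$, over $i\le j$ and $h\in\mathcal H$. Then
$$\{0\}=U_0\subseteq\dots\subseteq U_J,\qquad\dim U_{j+1}\le8D/N_j.$$
For a distribution $\pi$ with full support on $S'$, let $\Pi_j$ be the orthogonal projection onto $U_j$ in $L_2(\pi)$. It acts coordinatewise on $\mathcal H$-valued functions. Define
$$\psi_j=(I-\Pi_j)\phi(\cdot,z),\qquad\Sigma_j=\mathbb E_\pi[\psi_j\otimes\psi_j],\qquad\tau_j=\operatorname{tr}(G_j^{-1}\Sigma_j).$$
The estimator chooses $\pi$ by the next lemma.

**Lemma 3.2** *There is a distribution $\pi$ with full support such that, for all $j<J$ and $i\in\{j,j+1\}$,*

- *(a)* $\max_{S'}w^2\le M\dim(U_{j+1})\,\mathbb E_\pi w^2$ *for all* $w\in U_{j+1}$;
- *(b)* $\max_{S'}\|\psi_i\|^2_{G_j^{-1}}\le M\,\mathbb E_\pi\|\psi_i\|^2_{G_j^{-1}}$;
- *(c)* $\max_{S'}\|\psi_J\|^2\le M\,\mathbb E_\pi\|\psi_J\|^2$.

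Along with $\pi$, it returns
$$\hat f(s)=\sum_{j<J}\big\langle\psi_j(s)-\psi_{j+1}(s),\,G_j^{-1}Y_j\big\rangle,\qquad p=\max\Big\{q,\ M\iota\max_{j<J}\tau_j\Big\}.\tag{3}$$
Here $p\le1$, because $\operatorname{tr}\Sigma_j\le1$ gives $\tau_j\le1/\lambda_j$. After every input it adds $\Sigma_j$ to $G_j$. If it played $s$ and observed $y$, it also adds $y\psi_j(s)/p$ to $Y_j$.

Each scale thus has its own ridge regression, regularized in inverse proportion to the number of action directions it must predict.

## 4 Bounds on the Contextual Regret

Under our assumptions, [1, Theorem 1] gives $R_T=O(\sqrt{T\beta_T\gamma_T})$ with $\beta_T=2B^2+300\gamma_T\ln^3(T/\delta)$. Our main result replaces $\gamma_T$ by $\Gamma_T$, and makes $\beta_T$ logarithmic whenever the nets have polynomial size.

**Theorem 1** *Let $\delta\in(0,1)$, let $k$ be any kernel as in Section 2, and let the contexts be oblivious. Consider either of the following cases.*

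1. *$K<\infty$ and $\beta_T=\log(2KT/\delta)$.*
2. *$X$ is arbitrary, $\beta_T=(1+\Gamma_T)\log(2T/\delta)$, and the coarser nets of Appendix A are used.*

*Then multiscale elimination satisfies*
$$\Pr\Big\{R_T\le C(B+\sigma)\sqrt{T\beta_T(1+\Gamma_T)}\,\log^3(2T)\Big\}\ge1-\delta.$$

The first case is the main statement. The second shows that arbitrary action sets remain covered, as in [1].

A converse needs some nondegeneracy, since a problem with one action has positive information gain and no regret. Call $s$ a *null action* for $z$ if $\phi(s,z)=0$. Its payoff is known to be zero, as when no ad is displayed.

**Theorem 2** *Let $K<\infty$, and suppose every context has a null action. For every algorithm, there are a payoff function and noise as in Section 2, and oblivious contexts, such that*
$$\mathbb ER_T\ge\min\{B,\sigma\}\Big(\frac{c\sqrt{T\Gamma_T}}{\log^9(8KT)}-1\Big).\tag{4}$$
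*Without null actions, (4) holds for every kernel with $\Gamma_T$ replaced by*
$$\Gamma_T^\circ=\sup_{1\le|A|\le T}\tfrac12\Big[\log\det\Big(I+\frac{\mathbf K_A}{N(A)}\Big)-N(A)\log(1+T)\Big]_+.$$

With null actions, $\sqrt{T\Gamma_T}$ is therefore the minimax regret of each individual kernel with $\Gamma_T\ge1$, up to powers of $\log(KT)$. Without them, the two bounds differ by one dimension per context. Proofs are in Appendices A and B.

## 5 Applications

### 5.1 Bounding the diluted information gain

**Theorem 3** *Let $S$ be finite. For every kernel and every $\lambda>0$,*
$$\Gamma_T\le\max\big\{\gamma_T(k/\lambda),\ \tfrac12\lambda|S|\log(1+T)\big\}.$$
*In particular, $\Gamma_T\le\frac12\sqrt{|S|T\log(1+T)}$.*

SquareCB [5] with online kernel ridge regression has regret $\tilde O\big(\sqrt{T|S|(\gamma_T(k/\lambda)+\lambda)}\big)$. Theorems 1 and 3 remove the factor $|S|$ from the first term. For oblivious contexts, our bound is thus never worse than those of [3] and [5], up to logarithms.

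They also give regret $\tilde O(|S|^{1/4}T^{3/4})$ for every kernel, even if $\gamma_T$ is linear. This matches the dimension-free lower bound of Abe and Long [6], whose upper bound was of order $|S|^{1/2}T^{3/4}$.

Next consider the product kernels used in [1], with $k_S$ and $k_Z$ both bounded by one.

**Theorem 4** *Let $k=k_S\otimes k_Z$.*

1. *If $\gamma_n(k_S)=O(n^a)$ and $\gamma_n(k_Z)=O(n^b)$ with $a,b\in(0,1]$, then $\Gamma_T=O\big(T^{\max\{a,\,b/(1+b)\}}\log^2T\big)$.*
2. *If $k_S$ has rank at least two and $K<\infty$, then (4) holds with $c$ depending only on $k_S$.*

When the exponents $a,b$ are attained, $\gamma_T$ is at least of order $T^{\max\{a,b\}}$. The gain is then polynomial whenever $b>a$.

### 5.2 Matérn kernels

**Theorem 5** *Let $S=[0,1]^{d_S}$ and $Z=[0,1]^{d_Z}$ with $d_S,d_Z\ge1$, and let $d=d_S+d_Z$. Let $k$ be a Matérn kernel on $X$ with smoothness $\nu>0$, and put*
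$$\kappa=\max\Big\{\frac{d_S}{2\nu+d_S},\ \frac d{2\nu+d+d_Z}\Big\}.$$
*There is an algorithm that, against adaptive contexts, has $R_T=O\big(T^{(1+\kappa)/2}\log^{5/2}(2T/\delta)\big)$ with probability $1-\delta$. Every algorithm has worst-case expected regret $\tilde\Omega(T^{(1+\kappa)/2})$, even against oblivious contexts. The constants depend on $k$, $B$ and $\sigma$.*

The exponent of $\gamma_T$ is $d/(2\nu+d)$ [10], which is always larger than $\kappa$. If $2\nu\le d_S$, the first term attains the maximum, and contexts of any dimension leave the context-free exponent unchanged. The table gives regret exponents in two examples. The first row corresponds to spatiotemporal monitoring in the plane, with the smoothness used in [1].

| $(\nu,d_S,d_Z)$ | $\gamma_T\sqrt T$ [1] | $\sqrt{T\gamma_T}$ [3] | Theorem 5 (optimal) |
|---|---|---|---|
| $(5/2,\,2,\,1)$ | $7/8$ | $11/16$ | $2/3$ |
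| $(3/2,\,3,\,10)$ | vacuous | $29/32$ | $3/4$ |

## 6 Related Work

The RKHS analysis of [1, 2] was sharpened in [11], and in [12] by tuning the regularizer. SupKernelUCB [3] attains $\tilde O(\sqrt{T\gamma_T})$ for oblivious contexts and is the closest predecessor of Theorem 1. The context-free lower bound of [4] is the closest predecessor of Theorem 2.

Reductions to regression [5, 6, 13] can already beat $\sqrt{T\gamma_T}$ when there are few actions, and they allow adaptive contexts. However, they multiply the whole regression error by the number of actions or by the action dimension. Jin [14] studies the minimax regret of linear bandits with adaptively chosen action sets. Improvements under a Gaussian process prior, such as [22], concern a different model from ours.

Several of our ingredients are borrowed. Layers with separate data are due to Auer [8], and their tolerance of unknown misspecification was observed in [19]. Lemma 3.2 is a compound form of the Kiefer–Wolfowitz argument [9]. Regularized designs and inverse-propensity estimates were used for kernel bandits in [20]. Projecting out $U_j$ extends the action centering of [21], which projects out constants. The estimator behind Theorem 5 draws on domain partitioning and local polynomials [15, 16, 17], and on adaptive context partitions [18].

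To our knowledge, the quantity $\Gamma_T$, the resulting characterization and the exponent $\kappa$ are new.

## 7 Conclusions

For payoffs of bounded RKHS norm, contextual regret is governed by an information gain in which each additional context dilutes the signal. This gives polynomial improvements over $\sqrt{T\gamma_T}$ for standard kernels, with matching lower bounds.

The results have limits. The bound for general kernels assumes oblivious contexts, and we settle the adaptive case only for Matérn kernels. We do not address the two Bayesian cases of [1, Theorem 1]. We have not optimized logarithmic factors, and we do not claim that the general algorithm is computationally efficient.

## References

[1] A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. *NIPS*, 2011.

[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

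[3] M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

[4] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[5] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[6] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[7] S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

[8] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

[9] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

[10] S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

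[11] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

[12] J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

[13] Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

[14] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[15] D. Janz, D. Burt and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.

[16] Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

[17] S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. *NeurIPS*, 2023.

[18] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 15, 2014.

[19] K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.

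[20] R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

[21] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

[22] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[24] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[25] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

[26] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

## A Regret Bounds for Multiscale Elimination

**Proof [of Lemma 3.1]** A *block* is a list of $b=\lfloor T/N\rfloor\ge T/(2N)$ points with a common context. Adding a block to $W$ means adding $N^{-1}\sum\phi(x)\otimes\phi(x)$, summed over its points.

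Start from $W=I$. As long as some block raises $\log\det W$ by more than $D/N$, add it. After $N$ additions we would have $g(N)>D$, which is impossible. So the process stops after at most $N-1$ additions, at an operator $W=W_N$ with $\log\det W\le g(N)$. In particular $W_1=I$.

Fix $z$ and put $\tilde\phi(s)=W^{-1/2}\phi(s,z)$. Let $Q_0=0$. For $i=1,\dots,b$, choose $s_i$ so that $v_i=\|\tilde\phi(s_i)\|^2_{(I+Q_{i-1})^{-1}}$ is at least half its supremum over $S$, and set $Q_i=Q_{i-1}+N^{-1}\tilde\phi(s_i)\otimes\tilde\phi(s_i)$. Since $v_i\le1$ and the process has stopped,
$$\sum_i\frac{v_i}{2N}\le\sum_i\log\Big(1+\frac{v_i}N\Big)=\log\det(I+Q_b)\le\frac DN.$$
The suprema are nonincreasing in $i$, so $\sup_s\|\tilde\phi(s)\|^2_{(I+Q_b)^{-1}}\le4D/b\le8ND/T$.

Let $P$ project onto the eigenvectors of $Q_b$ with eigenvalue at least one. Its rank is at most $D/(N\log2)\le2D/N$, and $I-P\preceq2(I+Q_b)^{-1}$. Take $u_N=W^{1/2}P\tilde\phi$ and $e_N=W^{1/2}(I-P)\tilde\phi$. ∎

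We will use the least-squares property of the residuals. For every bounded positive definite $Q$,
$$\mathbb E_\pi\|\psi_j\|_Q^2=\min_{w\in U_j\otimes\mathcal H}\mathbb E_\pi\|\phi(\cdot,z)-w\|_Q^2.\tag{5}$$

**Proof [of Lemma 3.2]** Consider the following $M$ functions of $\pi\in(0,\infty)^{S'}$:

- for each $j<J$, the Gram determinant in $L_2(\pi)$ of a fixed basis of $U_{j+1}$, raised to the power $1/\dim U_{j+1}$;
- the $2J+1$ expectations on the right of (b) and (c), read as $\pi$-weighted sums;
- the geometric mean of the entries of $\pi$.

Discard those with $U_{j+1}=\{0\}$ or with an identically zero residual, as the corresponding claims are trivial. Each remaining function $F$ is smooth, positive, nondecreasing, homogeneous of degree one, and bounded on the simplex.

Because of the geometric mean, $\sum_F\log F$ attains its maximum over the simplex at an interior point. There, by the Lagrange condition and Euler's identity, $\sum_F\partial_s\log F$ equals the number of functions, for every $s$. Hence $\partial_s\log F\le M$ for each $F$.

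For the first type, $\partial_s\log F=\sum_rw_r(s)^2/\dim U_{j+1}$, where $(w_r)$ is an orthonormal basis. Cauchy–Schwarz then gives (a). For the second type, (5) gives $\partial_sF=\|\psi_i(s)\|_Q^2$, which yields (b) and (c). ∎

**Lemma A.1** *On any fixed sequence of at most $T$ inputs with $|S'|\le K$, the estimator (3) satisfies (2) with probability at least $1-2KTJe^{-\iota}$.*

**Proof** The quantities $\pi,\psi_j,\Sigma_j,G_j,p$ depend only on the inputs, so they are deterministic. Fix $j<J$. We index the quantities of this scale by the input $t$, with $G_t$ and $Y_t$ taken before the update, and abbreviate $\lambda=\lambda_j$ and $W=W_{N_j}$.

*Potential.* Taking $w=u_{N_j}$ in (5) gives $\operatorname{tr}(W^{-1}\Sigma_t)\le16N_jD/T$. Hence
$$\log\det\Big(I+\lambda^{-1}\sum_t\Sigma_t\Big)\le\log\det W+\lambda^{-1}\sum_t\operatorname{tr}(W^{-1}\Sigma_t)\le17D.$$
Input $t$ raises the left side by at least $\log(1+\tau_t)\ge\tau_t/2$, so $\sum_t\tau_t\le34D$. Summing over scales gives $\sum_tp_t\le qT+34JM\iota D$, the first part of (2).

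Since $\psi_j$ is orthogonal to $U_j$, the increment of $Y_t$ has mean $\mathbb E_\pi[\psi_j\langle\phi,f\rangle]=\Sigma_tf$. With $Z_t=Y_t-\mathbb EY_t$ and $b_t=\lambda G_t^{-1}f$, we get
$$G_t^{-1}Y_t-f=G_t^{-1}Z_t-b_t.$$
Write $a_t(s)=\psi_j(s)-\psi_{j+1}(s)$ for input $t$.

*Bias.* As $\Sigma_t\preceq G_t$, we have $G_t^{-1}-G_{t+1}^{-1}\succeq\frac12G_t^{-1}\Sigma_tG_t^{-1}$. Telescoping yields $\sum_t\|b_t\|^2_{\Sigma_t}\le2\lambda$. The function $\langle a_t,b_t\rangle=\Pi_{j+1}\langle\psi_j,b_t\rangle$ lies in $U_{j+1}$ and has $L_2(\pi)$ norm at most $\|b_t\|_{\Sigma_t}$. By Lemma 3.2(a),
$$\sum_t\max_s\langle a_t(s),b_t\rangle^2\le M\cdot\frac{8D}{N_j}\cdot2\lambda=16M^2\iota D.\tag{6}$$

*Noise.* Fix $t$ and $s$, and let $\alpha=\|a_t(s)\|_{G_t^{-1}}$. Lemma 3.2(b) and (5) give $\alpha^2\le4M\tau_t$. The variable $\langle G_t^{-1}a_t(s),Z_t\rangle$ is a sum of independent centered terms, one for each input $i<t$. Its variance is at most
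$$\frac1q\sum_{i<t}\|G_t^{-1}a_t(s)\|^2_{\Sigma_i}\le\frac{\alpha^2}q.$$
Since $G_t\succeq G_i$ and $p_i^2\ge qM\iota\tau_i$, Lemma 3.2(b) bounds each term by $2\alpha\sqrt{M\tau_i}/p_i\le2\alpha/\sqrt{q\iota}$. By Bernstein's inequality, the sum exceeds $3\alpha\sqrt{\iota/q}$ in absolute value with probability at most $2e^{-\iota}$. Outside the union of these events over $t,s,j$,
$$\sum_t\max_s\langle a_t(s),G_t^{-1}Z_t\rangle^2\le CM\iota D/q.\tag{7}$$

*Remainder.* As $N_J=1$ and $W_1=I$, Lemma 3.2(c) and (5) give $\langle\psi_J(s),f\rangle^2\le16MD/T$ for every input and action.

Finally, $\phi=\sum_{j<J}(\psi_j-\psi_{J\wedge(j+1)})+\psi_J$. So $\hat f-f$ is a sum of $J$ bias terms, $J$ noise terms and the remainder. Cauchy–Schwarz with (6) and (7) gives $\sum_t\mathrm{err}_t^2\le CM^4\iota D/q$. ∎

**Lemma A.2** *Consider the cascade with any estimator, adaptive contexts and $\mathcal E\ge\iota\ge1$. Except on an event of probability $(L+1)e^{-\iota}$, if every copy satisfies (2), then the regret relative to the best actions in the nets is at most $C\sqrt{T\mathcal E}\log(2T)$.*

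**Proof** Assume $\mathcal E\le T$, since the regret is at most $2T$. Put $w_l=2^{-l}$, and let $\mathrm{err}^l$ be the error of copy $l$ in a given round.

If $\mathrm{err}^l\le w_l$, a best action of $S^l$ survives. In any case the maximizer of $\hat f$ survives, and it loses at most $2\,\mathrm{err}^l$. Therefore
$$\max_{S^l}f-\max_{S^{l+1}}f\le2(\mathrm{err}^l)^2/w_l.$$
Also, the payoffs within $S^{l+1}$ differ by at most $2w_l+2\,\mathrm{err}^l\le3w_l+(\mathrm{err}^l)^2/w_l$. A round played by copy $l$ thus costs at most $6w_l+3\sum_{i<l}(\mathrm{err}^i)^2/w_i$. This holds trivially for $l=0$.

Let $n_l$ count the rounds played by copy $l$. The process $\exp(n_l-(e-1)\sum p_t)$ is a supermartingale, so $n_l\le2\sum_tp_t+\iota$ except with probability $e^{-\iota}$. Using (2) and $q_lw_l=2^{-L}$, the total cost is at most $C(L+1)(T2^{-L}+\mathcal E2^L)$. The choice of $L$ gives the claim. ∎

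**Proof [of Theorem 1]** Payoffs are signs with known conditional law. We may therefore generate the game by giving each pair (round, copy) its own independent random variables for the coin, the action and the payoff.

With oblivious contexts, the entire input sequence of copy $l$ is a function of the variables of copies $0,\dots,l-1$. Conditionally on those variables, Lemma A.1 applies to copy $l$. We combine it with Lemma A.2. The total failure probability is at most $(L+1)(2KTJ+1)e^{-\iota}\le\delta$. Restricting to the nets costs at most one in total. Since $M\le C\log(2T)$, undoing the normalization proves case 1.

For case 2, let $S_z$ be a maximal set of actions whose vectors $u_1(s,z)$ are $T^{-1/2}$-separated. These vectors lie in a unit ball of dimension at most $2D$, so $|S_z|\le(3\sqrt T)^{2D}$. Use this number in place of $K$. Every $\phi(s,z)$ is within $T^{-1/2}+8\sqrt{D/T}$ of the net, which adds at most $9\sqrt{DT}$ to the regret. ∎

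## B The Lower Bound

**Proof [of Theorem 2]** Assume first that null actions exist and that $D=2\Gamma_T>0$. It suffices to treat payoffs in $\{-1,1\}$ with $\|f\|_k\le1/2$, and then rescale by $\min\{B,\sigma\}/2$. Put
$$\Lambda=\log(8KT),\qquad\eta=\frac1{100\Lambda},\qquad\rho=\Big\lceil\frac{128\Lambda^2}{\eta^2}\Big\rceil,\qquad d_0=\frac D{8\Lambda^2}.$$

*Step 1: choosing a scale.* Start from a maximizer of $g$ and iterate $N\mapsto\lfloor N/\rho\rfloor$. We reach zero within $2\Lambda$ steps. So for some $N\le T$, with $N'=\lfloor N/\rho\rfloor$,
$$g(N)-g(N')\ge D/(2\Lambda).$$
Choose a multiset $A$ that attains $g(N)$ to within $D/(4\Lambda)$, and let $Z_0$ be its set of contexts. We present these contexts cyclically, so each occurs at least $T/(2N)$ times.

Let $X_0$ consist of $A$ and the nets of the contexts in $Z_0$. It has at most $K+T\le e^\Lambda/2$ points per context. If $N'\ge1$, take $W,u,e$ from Lemma 3.1 at $N'$. If $N'=0$, take $W=I$.

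*Step 2: a random peak.* Let $n=T/N$. Choose a distribution $\pi$ on $X_0$ that maximizes $\log\det G$, where $G=W+n\,\mathbb E_\pi[\phi\otimes\phi]$. By first-order optimality, $v=\max_{X_0}\|\phi\|^2_{G^{-1}}$ is attained at every point in the support of $\pi$.

Let $\mu_i\le T$ be the eigenvalues of $W^{-1/2}(G-W)W^{-1/2}$. Comparing $\pi$ with the uniform distribution on $A$ gives
$$\frac D{4\Lambda}\le\sum_i\log(1+\mu_i)\le(1+\log(1+T))\sum_i\frac{\mu_i}{1+\mu_i}\le2\Lambda nv.$$
Thus $nv\ge d_0$.

A *peak* is the random function $h=\varepsilon G^{-1}\phi(x)/v$, where $x\sim\pi$ is its center and $\varepsilon$ is an independent uniform sign. It satisfies
$$h(x)=\varepsilon,\qquad\|h\|^2\le\|h\|_G^2=\frac1v\le\frac n{d_0},\qquad\mathbb E\langle a,h\rangle^2\le\frac{\|a\|^2_{G^{-1}}}{vd_0}\quad(a\in\mathcal H).\tag{8}$$
In particular $\mathbb Eh(x')^2\le1/d_0$ on $X_0$. By the net property, on all of $S\times Z_0$,
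$$\mathbb Eh(x')^2\le2/d_0+2n/(d_0T^2)\le4/d_0.\tag{9}$$

Take $m=1+\lfloor c_0N'/\Lambda^3\rfloor\le N$ independent peaks $h_i$, where $c_0$ is a small constant. Let $x_i$ be their centers and $\zeta_i$ the contexts of the centers. Put
$$f=\Delta\sum_{i\le m}h_i,\qquad\Delta^2=\frac{d_0}{256\Lambda T}.$$

*Step 3: peaks rarely interfere.* Call $i$ *isolated* if no other center has context $\zeta_i$ and $\sup_s|\sum_{l\ne i}h_l(s,\zeta_i)|\le1/4$. We claim that this has probability at least $1/2$. The claim is trivial if $m=1$, so assume $N'\ge1$.

By Lemma 3.1, $\|e\|^2_{G^{-1}}\le16D/(\rho n)\le\eta^2v$. Thus (8) gives, on $X_0$,
$$|\langle e,h\rangle|\le\eta,\qquad\mathbb E\langle e,h\rangle^2\le1/d_0,\qquad\mathbb E\langle u,h\rangle^2\le4/d_0.$$
We also have $N'\le2D$. Otherwise $u\equiv0$, which would force $v\le\eta^2v$.

Fix $z\in Z_0$. Maxima below range over the $s$ with $(s,z)\in X_0$. By [9], every $r$-dimensional space of functions on a finite set admits a distribution $\pi'$ with $\max w^2\le r\,\mathbb E_{\pi'}w^2$ for all $w$ in the space. Hence
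$$\mathbb E\max_s\langle u(s,z),h\rangle^2\le\frac{2D}{N'}\cdot\frac4{d_0}=\frac{64\Lambda^2}{N'}.\tag{10}$$
Let $\theta=64\Lambda^2(m-1)/N'\le64c_0/\Lambda$. Since $N'\le2D$, we have $(m-1)/d_0\le\theta$. The quantity $\mathbb E\sup_{s\in S}|\sum_{l\ne i}h_l(s,z)|$ is at most the sum of three contributions.

- The $u$-part contributes at most $\sqrt{2\Lambda\theta}$. This follows by conditioning on the centers, applying the sub-Gaussian maximal inequality to the signs, and using (10).
- The $e$-part contributes at most $\sqrt{2\Lambda\theta}+\eta\Lambda$, by Bernstein's maximal inequality.
- Leaving the net contributes at most $\mathbb E\|\sum_{l\ne i}h_l\|/T\le\sqrt\theta$, by (8).

For small $c_0$ the total is at most $1/50$.

A peak centered in context $z$ has $\max_s|\langle u(s,z),h\rangle|\ge1-\eta\ge1/2$. By (10), some peak $l\ne i$ is centered there with probability at most $4\theta$. Since $\zeta_i$ is independent of the other peaks, Markov's inequality proves the claim.

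*Step 4: an isolated peak causes regret.* To define the game for all $f$, let each payoff have mean $f(s_t,z_t)$ clipped to $[-1/2,1/2]$.

Fix $i$ and condition on all centers and signs except $\varepsilon_i$. This determines whether $i$ is isolated. Let $f_0=\Delta\sum_{l\ne i}h_l$, let $f_\pm$ be the two possible values of $f$, and let $P_0,P_\pm$ be the corresponding laws of the game.

Two random signs with means $a,b\in[-1/2,1/2]$ have relative entropy at most $2(a-b)^2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_\pm)\le2\Delta^2\,\mathbb E_{P_0}\sum_th_i(s_t,z_t)^2.$$
The law $P_0$ does not depend on $x_i$. Averaging over $x_i$ with (9), and applying Pinsker's inequality and the triangle inequality, gives
$$\mathbb E\,\mathrm{TV}(P_+,P_-)\le4\Delta\sqrt{T/d_0}\le1/4.$$

Suppose $i$ is isolated. In context $\zeta_i$, compare any action $s$ with $x_i$ under $f_+$, and with the null action under $f_-$. Its two regrets sum to at least
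$$f_+(x_i)-2f_0(s,\zeta_i)\ge\Delta/4.$$
Averaged over $\varepsilon_i$, each round with context $\zeta_i$ therefore costs at least $\frac\Delta8(1-\mathrm{TV}(P_+,P_-))$. Isolated peaks have distinct contexts, so
$$\mathbb ER_T\ge m\cdot\frac T{2N}\cdot\frac\Delta8\Big(\frac12-\frac14\Big)\ge\frac{c\sqrt{TD}}{\Lambda^9}.$$
Here we used $m/N\ge c_0/(2\rho\Lambda^3)\ge c\Lambda^{-7}$.

*Step 5: the norm constraint.* By (8), $\sum_i\|\Delta h_i\|^2\le1/(256\Lambda)$. In a Hilbert space, $\Pr\{\|\sum\varepsilon_ia_i\|>r\}\le2\exp(-r^2/(2\sum\|a_i\|^2))$ [23]. Hence $\Pr\{\|f\|>1/2\}\le2e^{-32\Lambda}$.

Since $R_T\le2T\|f\|$, Cauchy–Schwarz shows that this event contributes less than one to $\mathbb ER_T$. So some $f$ with $\|f\|\le1/2$, for which no clipping occurs, satisfies (4).

*General kernels.* Fix a multiset $A$ and an action $s_0$. Restrict to the contexts of $A$, and to the subspace of functions that vanish at $(s_0,z)$ for all these contexts. The kernel of this subspace has null actions, and the original nets remain valid for it.

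Its Gram matrix differs from $\mathbf K_A$ by a positive semidefinite matrix of rank at most $N(A)$ and norm at most $T$. By subadditivity, the log-determinant in (1) drops by at most $N(A)\log(1+T)$. Apply the first part with $A$ nearly attaining $\Gamma_T^\circ$. ∎

## C Bounds for Particular Kernels

**Proof [of Theorem 3]** If $N(A)\ge\lambda$, the contribution of $A$ to $\Gamma_T$ is at most $\gamma_T(k/\lambda)$. Otherwise $\mathbf K_A$ has rank at most $\lambda|S|$ and norm at most $T$. For the last claim, use $\gamma_T(k/\lambda)\le T/(2\lambda)$ and balance the two terms. ∎

**Proof [of Theorem 4]** (1) Constants here depend on $k_S$ and $k_Z$. Apply Lemma 3.1 to $k_S$ with a single context, $N=1$ and horizon $n$. It gives a subspace of dimension $O(n^a)$ within squared distance $O(n^{a-1})$ of every action feature. The same holds for $k_Z$ with exponent $b$.

Take $n=2^j$ for $0\le j\le\lceil\log_2T\rceil$, and orthogonalize the action subspaces successively. This writes $k_S=\sum_jk_j+k_\infty$, where $k_j$ has rank at most $m_j=\lceil C2^{ja}\rceil$ and diagonal at most $m_j2^{-j}$. The diagonal of $k_\infty$ is $O(T^{a-1})$, so it contributes $O(T^a)$ by the trace bound.

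Fix $A$ with $N(A)=N$, and let $\mathbf K^Z_A$ be its Gram matrix under $k_Z$. Rotating the features of $k_j$ in $\mathbb R^{m_j}$ does not change the log-determinant. Averaging the feature covariance over rotations and using concavity, the contribution of $k_j\otimes k_Z$ is at most
$$m_j\log\det\big(I+2^{-j}\mathbf K^Z_A/N\big).$$
This log-determinant is at most $N\log(1+T)$, by rank. It is also $O(n^b\log(1+T))$ with $n=\lceil T2^{-j}/N\rceil$, by using rank on the context subspace and trace on its complement. Since $\min\{N,n^b\}\le(2T2^{-j})^{b/(1+b)}$, summing over $j$ proves the claim.

(2) Choose $s_0$ with $k_S(s_0,s_0)>0$, and let $w=k_S(\cdot,s_0)/\sqrt{k_S(s_0,s_0)}$. Write $k_S(s,s')=k_S^0(s,s')+w(s)w(s')$. Then $|w|\le1$ and $k_S^0(s_0,s_0)=0$. By the rank assumption, $c_1=k^0_S(s_1,s_1)>0$ for some $s_1$. The contribution of the rank-one part is at most
$$\log\det(I+\mathbf K_A^Z/N)\le c_1^{-1}\log\det(I+c_1\mathbf K^Z_A/N)\le2c_1^{-1}\Gamma_T(k_S^0\otimes k_Z),$$
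where the last step replaces every action in $A$ by $s_1$. Thus $\Gamma_T(k)\le(1+1/c_1)\Gamma_T(k_S^0\otimes k_Z)$. The RKHS of $k_S^0\otimes k_Z$ is a closed subspace of $\mathcal H$ with null action $s_0$, and Theorem 2 applies to it. ∎

**Proof [of Theorem 5]** Constants here depend on $k$.

*Lower bound.* Gram matrices of $\ell$-separated points have smallest eigenvalue at least $c\ell^{2\nu}$ [24, Theorem 12.3]. Take a grid of spacing $\ell$ with $\ell^{-d_S}$ actions and $N\le\ell^{-d_Z}$ contexts, and repeat each point $\lfloor T\ell^{d_S}/N\rfloor$ times. If $T\ell^{2\nu+d_S}\ge N^2$, then
$$\log\det(I+\mathbf K_A/N)\ge cN\ell^{-d_S}.$$
The condition holds for $N=1$ and $1/\ell=\lfloor T^{1/(2\nu+d_S)}\rfloor$. It also holds for $N=\ell^{-d_Z}$ and $1/\ell=\lfloor T^{1/(2\nu+d+d_Z)}\rfloor$.

In both cases $\ell^{-d_S}$ grows polynomially in $T$, so subtracting $N\log(1+T)$ is negligible. Hence $\Gamma_T^\circ\ge cT^\kappa$ for large $T$. As $\log K=O(\log T)$, Theorem 2 gives the lower bound.

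*Local approximation.* The RKHS is the Sobolev space $H^\alpha(X)$ with $\alpha=\nu+d/2$, up to equivalence of norms [24]. By the Bramble–Hilbert lemma [25], Sobolev embedding and scaling, every cube $Q$ of side $\ell$ has a polynomial $P_Q$ of degree less than $\alpha$ with
$$\sup_Q|f-P_Q|\le C\ell^\nu|f|_{\alpha,Q}.\tag{11}$$
Here $|f|_{\alpha,Q}$ is the top-order Sobolev–Slobodeckij seminorm. Its squares sum to at most $C$ over any family of disjoint cubes.

*The estimator.* Let $D=T^\kappa$, and let $\iota=C\log(2T/\delta)$ with $C$ large. We use the cascade with $\mathcal E=D\iota^3$ and the following estimator.

It maintains a dyadic partition of $Z$, starting from a single cell. A cell $Y$ of side $\ell$ is split after receiving $n_\ell=\lceil D\ell^{-2\nu}\rceil$ inputs. While $Y$ is in use, $S\times Y$ is divided into $\ell^{-d_S}$ cubes of side $\ell$. Each cube runs its own ridge regression, starting without data and restarting after every $\lceil n_\ell\ell^{d_S}\rceil$ samples.

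The regression features $\chi$ are the monomials of degree less than $\alpha$ in coordinates rescaled to the cube, multiplied by a constant so that $\|\chi\|\le1$. The regression matrix is $V=I+\sum\chi\chi^\top$. On input $(z_t,S')$, the estimator returns the ridge predictions, $p=q$, and a point mass at a maximizer of $\|\chi(s,z_t)\|^2_{V^{-1}}$ over $S'$. Call the maximum $\tau_t\le1$.

*Error in one cell.* Only sides $\ell\ge c(D/T)^{1/(2\nu)}$ can occur. So there are $O(\log T)$ scales, and polynomially many possible cells and regressions. Let $b_Y=\sum_Q|f|^2_{\alpha,Q}$, summed over the cubes of $S\times Y$.

By [26, Theorem 1], conditionally $1$-sub-Gaussian noise satisfies $\|\sum\chi_i\epsilon_i\|^2_{V^{-1}}\le\log\det V+2\iota$ at all times, except with probability $e^{-\iota}$. The coefficients of $P_Q$ are bounded, because $P_Q$ is bounded on $Q$. Each prediction uses at most $n_\ell\ell^{d_S}$ samples. With (11), it follows that for inputs in $Y$,
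$$\mathrm{err}_t^2\le C\ell^{2\nu}b_Y+C\tau_t\big(\iota+n_\ell\ell^{d_S}\ell^{2\nu}b_Y\big).$$

The cell runs at most $2\ell^{-d_S}$ regressions. In each, the values $\tau_t$ of the rounds that supply its samples sum to at most $2\log\det V\le C\iota$. Moreover, with sums restricted to inputs in $Y$, the process $\exp(\frac q2\sum_t\tau_t-\sum_{t\text{ played}}\tau_t)$ is a supermartingale. So $\sum_t\tau_t\le C\iota\ell^{-d_S}/q$, except with probability $e^{-\iota}$. Both concentration bounds allow adaptive inputs. Since $n_\ell\ell^{2\nu}\le2D$,
$$\sum_{t\text{ in }Y}\mathrm{err}_t^2\le\frac{C\iota^2}q\big(\ell^{-d_S}+Db_Y\big).\tag{12}$$

*Summing over cells.* At each scale, $\sum_Yb_Y\le C$. The number of cells of side $\ell$ is at most $\min\{\ell^{-d_Z},\,CT\ell^{2\nu}/D\}$. Therefore
$$\sum_{Y\text{ of side }\ell}\ell^{-d_S}\le\min\{\ell^{-d},\ CT\ell^{2\nu-d_S}/D\}\le CD.$$
The last inequality is clear if $\ell\ge D^{-1/d}$. For smaller $\ell$, the second term is monotone, so it suffices to check the endpoints $\ell=D^{-1/d}$ and $\ell=c(D/T)^{1/(2\nu)}$. These require $T\le D^{(2\nu+d+d_Z)/d}$ and $T\le D^{(2\nu+d_S)/d_S}$. Both hold by the definition of $\kappa$.

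Summing (12) over the $O(\log T)$ scales gives (2) with $\mathcal E=D\iota^3$. A union bound over copies, cells and regressions, together with Lemma A.2, completes the proof. ∎
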